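\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}{Fact}
\newtheorem{question}{Question}

\title{The optimal exponents for factoring a matrix from a polyhedron, under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu, Dinitz and Li compute approximate PSD factorizations by first writing a matrix exactly as $UV$, with the rows of $U$ and the columns of $V$ in a given polyhedron. For a polyhedron with $p$ inequalities in $\R^d$, their time bound is a polynomial of degree more than $p^{2^d}$ in the dimensions of the matrix. We determine how far this can be improved. An $n\times m$ matrix can be factored in time $(nm)^{O(d^2)}p^{O(d^3)}$, times a polynomial in the input length. Under the Exponential Time Hypothesis, neither exponent can be lowered by more than a constant factor. The cubic exponent is necessary even when, for each $d$, the matrix is fixed and has rank at most three. Unconditionally, the number of factorizations can be finite and as large as $p^{\Omega(d^3)}$, for fixed large $d$ and growing $p$.
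\end{abstract}

\section{Introduction}

Many matrix factorization problems ask for factors whose rows and columns obey linear constraints. Basu, Dinitz and Li~\cite{bdl} studied the general form of this task:
\begin{quote}
The input is a nonnegative matrix $M\in\R^{n\times m}$ and a polyhedron $P\subseteq\R^d$ given by $p$ inequalities. Find points $u_1,\dots,u_n,v_1,\dots,v_m\in P$ such that $M_{ij}=\langle u_i,v_j\rangle$ for all $i,j$.
\end{quote}
We call such a family of points a \emph{factorization of $M$ from $P$}, and write it as $M=UV$. The main tool of~\cite{bdl} is an algorithm that finds one in polynomial time when $d$ and $p$ are both constant. It enumerates partitions of the rows and columns, and the resulting bound on the exponent of $n$ and $m$ is $d\,p^{d+2^d}$. In the application to PSD factorization, $P$ approximates a bounded part of the PSD cone, so $p$ grows as the permitted error shrinks.

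More is known for special sets. For the orthant $P=\R^d_+$ the problem is nonnegative factorization, which is NP-hard~\cite{vavasis}. Arora, Ge, Kannan and Moitra~\cite{agkm} solved it in polynomial time for fixed $d$, and Moitra~\cite{moitra} lowered the exponent to $O(d^2)$. Shitov~\cite{shitov} later showed that matrices of bounded PSD rank can be recognized in polynomial time. In the other direction, Arora et al.\ proved that time $(nm)^{o(d)}$ for the orthant would contradict the Exponential Time Hypothesis (ETH). We know of no stronger published lower bound for general polyhedra.

\begin{question}\label{q:main}
What are the best possible exponents of $p$, and of the dimensions of $M$, in the time needed to factor $M$ from a polyhedron in $\R^d$?
\end{question}

The search for a factorization can be reduced to a search over $O(d^2)$ real parameters, so one might expect both exponents to be at most quadratic. Our main result is that, under ETH, the exponent of $p$ is cubic. In fact we find the exponents for all shapes of $M$ with at least six rows and columns. Transposing if necessary, assume $n\ge m$, and put
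\[
\lambda=d\cdot\min\{m,d\},\qquad \kappa=d\cdot\min\{n,\lambda\}=\min\{dn,\ d^2m,\ d^3\}.
\]
Throughout, $L$ denotes the length of the input in bits.

\begin{theorem}\label{thm:p}
Assume ETH. There are constants $c>0$ and $d_*$ with the following property. For all $n\ge m\ge6$ and $d\ge d_*$, there is a nonnegative integer $n\times m$ matrix $M$ of rank at most three such that no algorithm, given a polytope $P\subseteq\R^d_+$, decides in time $O(L^{c\kappa})$ whether $M$ has a factorization from $P$.
\end{theorem}

Taking $m=d$ and $n=d^2$ rules out time $f(d)L^{o(d^3)}$, for every function $f$. In the setting of~\cite{bdl}, where the polyhedron is fixed and the matrix grows, a simpler form of the construction gives a quadratic exponent.

\begin{theorem}\label{thm:n}
Assume ETH. There are constants $c>0$ and $d_*$ with the following property. For all $m\ge6$ and $d\ge d_*$, there is a polytope $P\subseteq\R^d_+$ with $O(d^3)$ inequalities such that no algorithm, given a nonnegative matrix $M$ with $m$ columns, decides in time $O(L^{c\lambda})$ whether $M$ has a factorization from $P$.
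\end{theorem}

Both lower bounds are attained, up to a constant factor in the exponent.

\begin{theorem}\label{thm:alg}
For $n\ge m$ and $p\ge2$, one can decide whether $M$ has a factorization from $P$, and find one if it exists, in time
\[
\min\bigl\{n^{O(\lambda)}p^{O(d\lambda)},\ (np)^{O(dn)}\bigr\}\cdot L^{O(1)}.
\]
In particular, time $n^{O(d^2)}p^{O(d^3)}L^{O(1)}$ always suffices, and time $p^{O(\kappa)}L^{O(1)}$ suffices for fixed $n,m,d$.
\end{theorem}

Thus the assumption in~\cite{bdl} that $p$ is constant can be dropped. The exponent $\kappa$ also has a geometric meaning that needs no hypothesis from complexity theory.

\begin{theorem}\label{thm:count}
Fix $n\ge m\ge6$ and $d\ge24$. Among instances with at most $p$ inequalities and finitely many factorizations, the largest number of factorizations is $p^{\Theta(\kappa)}$ as $p\to\infty$. The constants in the exponent are absolute.
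\end{theorem}

Our lower bounds concern the general polyhedral problem. They make no claim about PSD factorization itself, or about the particular polyhedra used in~\cite{bdl} to approximate the PSD cone.

\subsection{Technical overview.}
Once $O(\lambda)$ suitable entries of $U$ and $V$ are known, every remaining row and column can be found by a linear program in $d$ variables. Each program has $p^{O(d)}$ bases, so the space of parameters splits into $(np^d)^{O(\lambda)}$ relevant regions. This gives Theorem~\ref{thm:alg}. The strategy of reducing to few real variables comes from~\cite{agkm,moitra,shitov}.

The lower bound shows that this count is not wasteful. We make each of $\Omega(d^2)$ real parameters encode $\Omega(d)$ independent choices from lists of length $q$. One row of $U$ decodes each parameter, by means of a polytope of dimension $O(d)$ with $O(dq)$ inequalities. A planar projection of this polytope touches a parabola at $q^{\Omega(d)}$ points. Two further rows force the parameter onto the parabola. This encodes $k$-SUM with $k=\Omega(d^3)$. The construction is easiest to describe when every row and column has its own polytope, and Section~\ref{sec:types} shows that a single polytope can simulate this.

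The use of $k$-SUM for factorization lower bounds is due to Arora et al.~\cite{agkm}. Enforcing many discrete choices through one quadratic condition is an idea of Pardalos and Vavasis~\cite{pv}; see also Matsui~\cite{matsui}. Polytopes with very large planar projections are known from deformed products~\cite{az}, including ones that project onto polygons inscribed in a parabola~\cite{bdhm}. Lemma~\ref{lem:digits} is a variant of these constructions, for which we give a direct proof. The cubic exponent comes from running $\Omega(d^2)$ copies of it in the same $d$ coordinates.

\subsection{Model of computation.}
We use the Turing machine model. All input numbers are rational, and an equation counts as two inequalities. The output in Theorem~\ref{thm:alg} consists of real algebraic numbers. The lower bounds are stated for the decision problem. They also apply to finding a factorization that is promised to exist, which is the formulation in~\cite{bdl}; see Remark~\ref{rem:search}.

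\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, and $e_j$ for a standard unit vector. For a matrix $X$, the submatrix with rows in $I$ and columns in $J$ is $X_I^J$. An omitted index set means all rows or all columns.

For an integer $K\ge1$, let
\[
\Pi_K=\conv\{(l,l^2): l=0,\dots,K\},\qquad \phi_l(a,b)=b-2la+l^2 .
\]
The polygon $\Pi_K$ is described by $0\le a\le K$, $b\le Ka$, and $b\ge(2l+1)a-l(l+1)$ for $0\le l<K$. The affine function $\phi_l$ takes the value $(t-l)^2$ at $(t,t^2)$. For $l\in\{0,\dots,K\}$, it therefore vanishes at one vertex of $\Pi_K$ and is at least $1$ at all the others.

\begin{fact}\label{fact:polygon}
Let $(a,b)\in\Pi_K$, let $\eta=b-a^2$, and let $l$ be an integer nearest to $a$. Then $|a-l|\le2\eta$ and $\phi_l(a,b)\le2\eta$.
\end{fact}
\begin{proof}
Put $\epsilon=|a-l|\le1/2$. The inequality for the edge below $(a,b)$ gives $\eta\ge\epsilon(1-\epsilon)\ge\max\{\epsilon/2,\epsilon^2\}$. Also $\phi_l(a,b)=\eta+\epsilon^2$.
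\end{proof}

An instance of \emph{$k$-SUM} consists of $k$ lists $A_1,\dots,A_k:\{0,\dots,q-1\}\to\{0,\dots,W\}$ and a target $\theta\in\{0,\dots,kW\}$, where $q\ge2$ and $W\ge1$. A solution is a tuple $(t_1,\dots,t_k)$ with $\sum_jA_j(t_j)=\theta$. ETH asserts that, for some $\epsilon>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\epsilon v})$. We need the following form of a result of P\u{a}tra\c{s}cu and Williams~\cite{pw}.

\begin{prop}\label{prop:ksum}
Assume ETH. There are $\delta>0$ and $k_0$ such that, for each fixed $k\ge k_0$, $k$-SUM with $W\le q^{O(k)}$ cannot be solved in time $O(q^{\delta k})$.
\end{prop}
\begin{proof}
By the sparsification lemma~\cite{ipz} and the standard reduction from 3-SAT, there is $\delta_0>0$ such that Subset Sum with $v$ items of $O(v)$ bits cannot be solved in time $O(2^{\delta_0v})$. Add zero items until $k$ divides $v$. Split the items into $k$ equal groups, and list the $q=2^{v/k}$ subset sums of each group. This takes time $2^{v/k}v^{O(1)}$ and gives an equivalent instance of $k$-SUM. Take $\delta=\delta_0/2$ and $k_0>2/\delta_0$.
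\end{proof}

The next observation lets us enlarge an instance to a prescribed shape.

\begin{fact}\label{fact:pad}
Repeating a row or column of $M$, or replacing $P$ by $P\times\{0\}$, does not change the rank of $M$ or the existence of a factorization. If the number of factorizations is finite, it does not change that number either.
\end{fact}
\begin{proof}
Only the last claim for repetitions needs an argument. Given $V$, the possible choices of $u_i$ form a convex set. If there are finitely many factorizations and $V$ occurs in one, this set is a single point. So a repeated row must receive the same factor. The same holds for columns.
\end{proof}

The algorithm uses two more standard results.

\begin{prop}\label{prop:minors}
The signs of the minors of $[F\mid f]$ determine whether the system $F\alpha\le f$ is feasible. If it is, they identify a solution whose coordinates are zero or, up to sign, ratios of minors.
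\end{prop}
\begin{proof}
Each nonsingular square submatrix $F_I^J$, including the empty one, defines a point by $\alpha_J=(F_I^J)^{-1}f_I$ and $\alpha_j=0$ for $j\notin J$. A minimal face of a nonempty polyhedron has the form $\{\alpha:F_I\alpha=f_I\}$ with independent rows $F_I$, so it contains one of these points. At such a point, the slack of inequality $i$ is
\[
\det\begin{pmatrix}F_I^J&f_I\\F_i^J&f_i\end{pmatrix}\Big/\det F_I^J .\qedhere
\]
\end{proof}

A \emph{sign class} of a family of polynomials is a maximal set of points on which every member has constant sign.

\begin{theorem}[\cite{bpr}; see also {\cite[Chapter 13]{bprbook}}]\label{thm:sample}
Given $S$ integer polynomials of degree at most $\Delta\ge2$ in $\nu$ variables, with coefficients of at most $\ell$ bits, one can compute in time $(S\Delta)^{O(\nu)}\ell^{O(1)}$ a set of $(S\Delta)^{O(\nu)}$ points that meets every connected component of every sign class. Each point comes with the signs of the polynomials there. Its coordinates are given as rational functions of one real algebraic number of degree $\Delta^{O(\nu)}$.
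\end{theorem}

\section{Factorizations from several polytopes}\label{sec:types}

Our main tool is the following reduction, which is unconditional.

\begin{theorem}\label{thm:reduction}
Let $h,s,g$ be positive integers with $s\le h$ and $g\le sh$, and let $k=gh$. There is a nonnegative integer $(3g+3)\times(3s+2)$ matrix $M$ of rank at most three, depending only on $h,s,g$, with the following property. From any instance of $k$-SUM one can construct a polytope $P\subseteq\R_+^{24h}$ with $O(h^3q)$ inequalities such that the number of factorizations of $M$ from $P$ is twice the number of solutions.

For fixed $h$, the coefficients of $P$ have $O(\log(qW))$ bits, and the construction takes time $q\log^{O(1)}(qW)$.
\end{theorem}

We need two lemmas. The first allows different rows and columns to use different polytopes.

\begin{definition}
A \emph{typed instance} consists of polytopes $Q_1,\dots,Q_T\subseteq[-1,1]^{d_0}$, a matrix $N\in[-1,1]^{n_0\times m_0}$, and a type in $[T]$ for each row and each column. A solution assigns to every row $i$ a point $u_i$, and to every column $j$ a point $v_j$, in the polytope of its type, so that $\langle u_i,v_j\rangle=N_{ij}$ for all $i,j$.
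\end{definition}

\begin{lemma}\label{lem:types}
Given a typed instance with $p_0$ inequalities in total, one can construct a polytope $P\subseteq\R_+^{2d_0+4}$ and a nonnegative $(n_0+2)\times(m_0+2)$ matrix $M$ such that:
\begin{enumerate}
\item $P$ has $O(p_0+T+d_0)$ inequalities and depends only on the descriptions of $Q_1,\dots,Q_T$.
\item $M$ depends only on $N$, $T$, $d_0$ and the types. If $N=0$, then $M$ is an integer matrix of rank at most three.
\item The factorizations of $M$ from $P$ correspond two-to-one to the solutions of the typed instance.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K=2T+1$, and set $Q_{K-t}=Q_t$ for $t\in[T]$. Scale every inequality $\langle\mu,z\rangle\le\mu_0$ of every $Q_l$ so that $\|\mu\|_1+|\mu_0|\le1$. Points of $[-1,1]^{d_0}$ then violate it by at most $1$. Let $\psi(a,b)=Ka-b$, so that $\psi(l,l^2)=l(K-l)$.

Let $P_0$ be the set of $(a,b,z)\in\Pi_K\times\R^{d_0}$ that satisfy $\|z\|_\infty\le\psi(a,b)$ and
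\[
\langle\mu,z\rangle\le\mu_0+\phi_l(a,b)\quad\text{for each $l\in[K-1]$ and each inequality of $Q_l$.}
\]
For $l\in[K-1]$, the fiber of $P_0$ over $(l,l^2)$ is exactly $Q_l$. Indeed, $\phi_l$ vanishes there, while $\psi$ and every other $\phi_{l'}$ are at least $1$. For $l\in\{0,K\}$ the fiber is $\{0\}$.

Let $P_1$ be the image of $P_0$ under the invertible affine map
\[
(a,b,z)\mapsto\bigl(d_0\phi_K(a,b),\ d_0\phi_0(a,b),\ z\bigr).
\]
The vertex $(l,l^2)$ becomes the \emph{tag} $\tau_l=(d_0(K-l)^2,\ d_0l^2)$. Exchanging the first two coordinates corresponds to replacing $l$ by $K-l$, so it maps $P_1$ onto itself.

Put $R=d_0K^2$. Since $\phi_0+\phi_K=K^2-2\psi$, every $y\in P_1$ satisfies
\[
\|y\|_2\le\|y\|_1\le d_0(K^2-2\psi)+d_0\psi=R-d_0\psi\le R .
\]
If $\|y\|_2=R$, then $\psi=0$, hence $z=0$, and $y$ has only one nonzero coordinate. So the points of $P_1$ of Euclidean norm $R$ are exactly $Re_1=(\tau_0,0)$ and $Re_2=(\tau_K,0)$.

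Give each row and column of type $t$ the tag $\tau_t$. Extend $N$ by two zero rows with tags $\tau_0,\tau_K$, and by two zero columns with the same tags. Call these the \emph{anchors}. Obtain $M_1$ by adding to each entry the inner product of its row tag and its column tag.

The anchors form the submatrix $R^2I_2$ of $M_1$. Consider a factorization of $M_1$ from $P_1$. By Cauchy--Schwarz, the first anchor row and the first anchor column receive the same point, which has norm $R$. The same holds for the second pair, and the two points are orthogonal. So they are $Re_1,Re_2$ in some order. Exchanging the first two coordinates is a bijection between the factorizations with the two orders. For the order $Re_1,Re_2$, the entries against the anchors say that every other factor begins with its own tag. Such a factor lies in $P_1$ exactly when its remaining coordinates lie in the polytope of its type. The other entries of $M_1$ then say that these coordinates solve the typed instance.

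Finally, let $\iota(y)=(R\mathbf 1+y,\ R\mathbf 1-y)$ and $P=\iota(P_1)\subseteq\R_+^{2d_0+4}$. The map $\iota$ is injective, and
\[
\langle\iota(y),\iota(y')\rangle=2(d_0+2)R^2+2\langle y,y'\rangle .
\]
Hence $M=2(d_0+2)R^2\,\mathbf 1\mathbf 1^T+2M_1$ satisfies property 3. It is nonnegative because the entries of $M_1$ are at least $-1$. If $N=0$, then $M_1$ is an integer matrix of rank at most two, which gives property 2. Property 1 is clear from the construction.
\end{proof}

The second lemma makes $h$ choices from lists by means of one quadratic equation.

\begin{lemma}\label{lem:digits}
Given lists $A_1,\dots,A_h:\{0,\dots,q-1\}\to\{0,\dots,W\}$, one can construct a polyhedron $G\subseteq\R^{4h}$ with $O(hq)$ inequalities, and linear forms $x,w,y$, with the following property. The set $\{z\in G:w(z)=x(z)^2\}$ consists of distinct points $z_t$, one for each $t\in\{0,\dots,q-1\}^h$, and
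\[
y(z_t)=A_1(t_1)+\dots+A_h(t_h).
\]
The coordinates of each $z_t$, and the values of $x,w,y$ there, lie in $[0,B_0]$, where $B_0=(9q)^{2h+2}+hW$.
\end{lemma}

\begin{proof}
Name the coordinates $a_j,b_j,\pi_j,y_j$ for $j\in[h]$. Put $\Lambda=9q$ and $H_j=\Lambda^j/9$, and define
\[
x_j=\sum_{i=1}^{j}\Lambda^ia_i,\qquad x=x_h,\qquad w=\sum_{j=1}^h\bigl(\Lambda^{2j}b_j+2\Lambda^j\pi_j\bigr),\qquad y=\sum_{j=1}^hy_j ,
\]
with $x_0=0$. The polyhedron $G$ is given by the following constraints, for all $j\in[h]$ and $l\in\{0,\dots,q-1\}$:
\begin{align}
(a_j,b_j)&\in\Pi_{q-1},\label{eq:g1}\\
\pi_j&\ge l\,x_{j-1}-H_j\,\phi_l(a_j,b_j),\label{eq:g2}\\
|y_j-A_j(l)|&\le W\,\phi_l(a_j,b_j).\label{eq:g3}
\end{align}
By \eqref{eq:g1}, we have $0\le x_{j-1}\le(q-1)\Lambda^j/(\Lambda-1)\le H_j$.

Define $z_t$ by $a_j=t_j$, $b_j=t_j^2$, $\pi_j=t_jx_{j-1}$ and $y_j=A_j(t_j)$. It satisfies \eqref{eq:g2} because $|t_j-l|\le(t_j-l)^2$, and it clearly satisfies \eqref{eq:g1} and \eqref{eq:g3}. For any point of $G$, write $\eta_j=b_j-a_j^2\ge0$. Expanding $x^2$ gives
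\begin{equation}\label{eq:defect}
w-x^2=\sum_{j=1}^h\Bigl(\Lambda^{2j}\eta_j+2\Lambda^j(\pi_j-a_jx_{j-1})\Bigr).
\end{equation}
In particular $w=x^2$ at $z_t$. The bound $B_0$ follows from $x\le\Lambda^{h+1}/9$.

Conversely, take any point of $G$, and apply \eqref{eq:g2} with $l$ an integer nearest to $a_j$. By Fact~\ref{fact:polygon},
\[
\pi_j-a_jx_{j-1}\ \ge\ -H_j|a_j-l|-H_j\phi_l(a_j,b_j)\ \ge\ -4H_j\eta_j .
\]
So the $j$th summand in \eqref{eq:defect} is at least $\Lambda^{2j}\eta_j/9\ge0$. If $w=x^2$, every summand vanishes. Then $\eta_j=0$ and $\pi_j=a_jx_{j-1}$ for all $j$. Fact~\ref{fact:polygon} shows that $a_j$ is an integer, and \eqref{eq:g3} with $l=a_j$ gives $y_j=A_j(a_j)$. Thus the point is one of the $z_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Fix a set $\Gamma\subseteq[h]\times[s]$ of $g$ \emph{cells}, and assign $h$ of the $k$ lists to each cell. Let $G_{ij}$ be the polyhedron that Lemma~\ref{lem:digits} gives for the lists of cell $(i,j)$.

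We build a typed instance with $N=0$ in which every row and column has its own type. There are $3s$ columns, indexed by $[s]\times[3]$. The ambient space is $(\R^3)^h\times\R^{3s}\times\R^{4h}$, so $d_0=7h+3s$. We write the vector of a row as $(\rho,-o,z)$, and require the vector of column $\gamma$ to have the form $(D_\gamma,e_\gamma,0)$. The equation between a row and column $\gamma$ then reads
\begin{equation}\label{eq:read}
o_\gamma=\langle\rho,D_\gamma\rangle .
\end{equation}
If the polytope of a row leaves $o_\gamma$ free, this equation merely determines $o_\gamma$. This is what allows different cells to share coordinates.

\emph{Columns.} For $(i,j)\in\Gamma$, the $i$th triples of $D_{j,1}$, $D_{j,2}$ and $D_{j,3}$ must have the respective forms
\[
(x_{ij},\,1,\,x_{ij}),\qquad(w_{ij},\,x'_{ij},\,x'_{ij}),\qquad(y_{ij},\,0,\,0),
\]
where the named entries are free. All other triples are zero. Each of these conditions is linear and involves a single column.

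\emph{Rows.} Each cell $(i,j)\in\Gamma$ has three rows, in which $\rho$ is zero outside its $i$th triple.
\begin{itemize}
\item The \emph{copy row} has triple $(0,0,1)$ and constraints $z=0$, $o_{j,1}=o_{j,2}$. By \eqref{eq:read}, it enforces $x_{ij}=x'_{ij}$.
\item The \emph{square row} has triple $(-1,\xi,0)$, with $\xi$ free, and constraints $z=0$, $o_{j,1}=o_{j,2}=0$. It enforces $\xi=x_{ij}$ and $w_{ij}=\xi x'_{ij}$.
\item The \emph{digit row} has triple $(1,0,0)$ and constraints $z\in G_{ij}$, $(o_{j,1},o_{j,2},o_{j,3})=(x(z),w(z),y(z))$. It enforces $(x_{ij},w_{ij},y_{ij})=(x(z),w(z),y(z))$.
\end{itemize}
There is also one \emph{sum row}. All its triples are $(1,0,0)$, and its constraints are $z=0$ and $\sum_jo_{j,3}=\theta$. It enforces $\sum_{(i,j)\in\Gamma}y_{ij}=\theta$.

In any solution, the copy and square rows give $w_{ij}=x_{ij}^2$. By Lemma~\ref{lem:digits}, the block $z$ of each digit row is then one of the points $z_t$. It selects one entry from each list of its cell, and $y_{ij}$ is the sum of these entries. The sum row says that the $k$ selected entries add up to $\theta$.

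Conversely, a solution of the $k$-SUM instance determines the block $z$ of each digit row. This determines all the columns, then each $\xi$, and then each $o_\gamma$ through \eqref{eq:read}. The resulting vectors satisfy all the constraints. So the solutions of the two problems are in bijection.

Every coordinate in these solutions has absolute value at most $B=2hB_0^2$. Intersect the polyhedron of each type with $[-B,B]^{d_0}$ and scale it by $1/B$. Since $N=0$, this preserves the bijection and leaves $N$ unchanged. We now have a typed instance with $3g+1$ rows, $3s$ columns, $T=O(h^2)$ types and $O(Td_0+ghq)=O(h^3q)$ inequalities. Apply Lemma~\ref{lem:types}. As $2d_0+4\le24h$, we can append zero coordinates to reach dimension $24h$.

For fixed $h$, each coefficient is obtained by a bounded number of arithmetic operations from $q$, $W$, $\theta$, a list index and a list entry. This gives the bounds on bit length and time.
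\end{proof}

\section{Proofs of Theorems~\ref{thm:p} and~\ref{thm:n}}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
For $n\ge m\ge6$ and $d\ge24$, choose
\begin{equation}\label{eq:params}
h=\Bigl\lfloor\frac d{24}\Bigr\rfloor,\qquad
s=\min\Bigl\{h,\Bigl\lfloor\frac{m-2}3\Bigr\rfloor\Bigr\},\qquad
g=\min\Bigl\{sh,\Bigl\lfloor\frac{n-3}3\Bigr\rfloor\Bigr\}.
\end{equation}
These are positive integers with $h=\Omega(d)$, $sh=\Omega(\lambda)$ and $g=\Omega(\min\{n,\lambda\})$. Hence $k=gh\ge c_1\kappa$ for an absolute constant $c_1>0$. Apply Theorem~\ref{thm:reduction}, and use Fact~\ref{fact:pad} to reach the shape $n,m,d$. The resulting matrix $M$ depends only on this shape.

For a fixed shape, an instance of $k$-SUM with $W\le q^{O(k)}$ is turned in time $O(q^2)$ into a polytope of encoding length $L=O(q^2)$. An algorithm running in time $O(L^{c\kappa})$ would therefore solve $k$-SUM in time $O(q^2+q^{2c\kappa})$. Take $c=\delta c_1/2$, and take $d_*$ so large that $h\ge\max\{k_0,2/\delta\}$. The time is then $O(q^{\delta k})$, contradicting Proposition~\ref{prop:ksum}.
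\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:n}]
This time the lists are stored in the matrix. Let $h=\lfloor d/24\rfloor$, $s=\min\{h,\lfloor(m-4)/2\rfloor\}$ and $k=sh=\Omega(\lambda)$. Divide the lists and the target of a $k$-SUM instance by $W$, and assign one list to each cell of $\Gamma=[h]\times[s]$.

We modify the construction in the proof of Theorem~\ref{thm:reduction}. Keep the columns $(j,1)$ and $(j,2)$, with their free entries restricted to $[0,1]$, and keep the copy and square rows. Drop the other rows and columns, and the block $z$. Add two columns $*$ and $**$ with $D_*=D_{**}=0$. The ambient space is now $(\R^3)^h\times\R^{2s+2}$. The inner products of a row with the new columns are $-o_*$ and $-o_{**}$. So the entries of $N$ in these columns can prescribe $o_*$ and $o_{**}$ separately for each row. All entries of $N$ not specified below are zero.

For each cell $(i,j)$, introduce one new row type. Its block $\rho$ has $i$th triple $(1,-o_*,0)$ and is zero elsewhere, and it has the constraint $o_{j,2}+o_{**}\ge0$. A row of this type with prescribed values $o_*=\alpha+\beta$ and $o_{**}=\alpha\beta$ enforces
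\[
0\le w_{ij}-(\alpha+\beta)x'_{ij}+\alpha\beta=(x_{ij}-\alpha)(x_{ij}-\beta).
\]
Sort the distinct values in the list of the cell, together with $-1$ and $2$. Include one such row for every two consecutive values $\alpha<\beta$. Since $x_{ij}\in[0,1]$, these rows say exactly that $x_{ij}$ belongs to the list.

Finally, add a sum row with all triples $(1,0,0)$, the constraint $\sum_jo_{j,1}=o_*$, and the prescribed value $o_*=\theta/W$. The system has a solution exactly when the $k$-SUM instance does.

All coordinates of a solution have absolute value at most $B=k+4$. Intersect the polyhedra with $[-B,B]^{d_0}$, scale them by $1/B$, and scale $N$ by $1/B^2$. There are $O(h^2)$ types, with $O(h)$ inequalities each, and their polytopes do not depend on the $k$-SUM instance. We have $d_0\le7h$ and $2s+4\le m$. So Lemma~\ref{lem:types} and Fact~\ref{fact:pad} give a fixed polytope $P\subseteq\R^d_+$ with $O(d^3)$ inequalities, and a nonnegative matrix with $m$ columns and $O(kq)$ rows. For fixed $m,d$ and $W\le q^{O(k)}$, the matrix is computed in time $O(q^2)$. We conclude as in the previous proof.
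\end{proof}

\begin{remark}\label{rem:search}
In both reductions, for fixed $d$, the selected list entries can be read off from the first $O(\log(qW))$ bits of the coordinates of any factorization, and then checked. An algorithm that finds a factorization whenever one exists can thus be run with a time limit to decide $k$-SUM. So the same lower bounds apply to it.
\end{remark}

\section{Proofs of Theorems~\ref{thm:alg} and~\ref{thm:count}}

We describe three ways to choose a part of a factorization, called a \emph{seed}, from which the rest can be completed by linear programming.

\begin{enumerate}
\item For any shape, a seed is an entire factorization $(U,V)$. It has at most $2dn$ coordinates.

\item If $m\le d$, a seed is a $d\times m$ matrix $V$, with columns in $P$, such that for every $i$ the system $u_i\in P$, $u_iV=M_i$ is feasible. It has $\lambda$ coordinates.

\item If $d<m\le n$, first choose $I\subseteq[n]$ and $J\subseteq[m]$ of size $d$ with $\rank M_I^J=\rank M$. A seed for $I,J$ is a pair of $d\times d$ matrices $X,Y$ such that the rows of $X$ and the columns of $Y$ lie in $P$, $XY=M_I^J$, and each of the following systems, in an unknown $\alpha_i$ or $\beta_j$ in $\R^d$, is feasible:
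\begin{equation}\label{eq:lp}
\begin{aligned}
\alpha_iX&\in P,&\alpha_iM_I^J&=M_i^J&&\quad(i\notin I),\\
Y\beta_j&\in P,&M_I^J\beta_j&=M_I^j&&\quad(j\notin J).
\end{aligned}
\end{equation}
It has $2\lambda$ coordinates. To complete it, take solutions of \eqref{eq:lp}, let $\alpha_i$ and $\beta_j$ be the corresponding unit vectors for $i\in I$ and $j\in J$, and set $u_i=\alpha_iX$ and $v_j=Y\beta_j$.
\end{enumerate}

\begin{lemma}\label{lem:seed}
In each case, the completions of a seed form a nonempty convex set of factorizations, and every factorization is a completion of some seed.
\end{lemma}

\begin{proof}
This is immediate in cases 1 and 2, and convexity is clear in case 3. Consider a completion in case 3. The equations in \eqref{eq:lp} hold for all $i$ and $j$. By the rank condition, the columns of $M^J$ span those of $M$, so $M^j=M^J\zeta$ for some vector $\zeta$. Therefore
\[
M_{ij}=M_i^J\zeta=\alpha_iM_I^J\zeta=\alpha_iM_I^j=\alpha_iM_I^J\beta_j=(\alpha_iX)(Y\beta_j).
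\]

Conversely, let $M=UV$ be a factorization from $P$. Choose $I$ and $J$ of size $d$ so that the rows of $X=U_I$ span those of $U$, and the columns of $Y=V^J$ span those of $V$. Write $u_i=\alpha_iX$ and $v_j=Y\beta_j$. Then $XY=M_I^J$ and \eqref{eq:lp} holds. Moreover $M_{ij}=\alpha_iM_I^J\beta_j$ for all $i,j$, so $\rank M=\rank M_I^J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
In case 1, the seeds form a union of sign classes of $(n+m)p+nm$ polynomials of degree at most two. After clearing denominators, Theorem~\ref{thm:sample} gives the time bound $(np)^{O(dn)}L^{O(1)}$.

In cases 2 and 3, the definition of a seed involves at most $2n$ linear systems. Each has $d$ unknowns and at most $p+2d$ inequalities, with coefficients that are affine in the coordinates of the seed. The number of minors of its augmented matrix is at most
\[
\sum_{j\ge0}\binom{p+2d}{j}\binom{d+1}{j}=\binom{p+3d+1}{d+1}\le\bigl(3(p+3)\bigr)^{d+1}.
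\]
Take all these minors, together with the at most $2dp+d^2$ polynomials that express the remaining conditions on a seed. This family has $np^{O(d)}$ members, of degree at most $d+1$, in at most $2\lambda$ variables. By Proposition~\ref{prop:minors}, the seeds form a union of its sign classes.

Apply Theorem~\ref{thm:sample}, and use Proposition~\ref{prop:minors} to test each sample point and to complete it if it is a seed. In case 3, repeat this for each of the at most $n^{2d}$ pairs $I,J$. The algorithm is correct by Lemma~\ref{lem:seed}. Since $\lambda\ge d$, the total time is $n^{O(\lambda)}p^{O(d\lambda)}L^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
For the lower bound, use the parameters \eqref{eq:params}. Apply Theorem~\ref{thm:reduction} with all list entries and the target equal to zero, and then apply Fact~\ref{fact:pad}. The instance has $O(d^3q)$ inequalities and exactly $2q^k$ factorizations, where $k\ge c_1\kappa$. Take $q$ proportional to $p/d^3$.

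For the upper bound, suppose there are finitely many factorizations. Use case 1 if $n\le\lambda$, and case 2 or 3 otherwise. A seed consists of entries of its completions, so there are finitely many seeds. By convexity, each has exactly one completion. The seeds (for given $I,J$ in case 3) form a finite set that is a union of sign classes. Hence each seed is a connected component of its sign class, and is one of the sample points in the preceding proof. For fixed $n,m,d$, there are $p^{O(\kappa)}$ such points.
\end{proof}

\section{Open Questions}

Lifts of polytopes correspond to factorizations with the rows in a cone and the columns in its dual~\cite{gpt}. Does the cubic exponent persist for such factorizations when the cone is polyhedral? Lemma~\ref{lem:types} fixes the coordinates through points of maximum norm, so it does not apply to cones.

The coefficients in Theorem~\ref{thm:p} have up to $O(d^3\log p)$ bits. We do not know whether the same lower bound holds when they have $O(\log p)$ bits, with a constant independent of $d$.

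\end{document}
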